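\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[top=2.00cm,bottom=3.00cm,left=2.00cm,right=2.00cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Jac}{Jac}

\title{Sharp Ergodic Estimates for Toeplitz Sequences\\ with Lipschitz Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

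\begin{document}
\maketitle

\begin{abstract}
We study the error in the ergodic formula for the singular values of $n\times n$ Toeplitz matrices whose symbol is periodic and absolutely continuous, with derivative in $L\log L$. For every Lipschitz test function the error is $O(\log\log n/n)$. It is $O(1/n)$ as soon as the derivative of the test function has modulus of continuity $O(1/\log\log(1/r))$. Both statements follow from one bound valid for all $n$, and both are optimal in the worst case, already among nonnegative Lipschitz symbols.
\end{abstract}

\section{Introduction}

We write $\T=\R/2\pi\mathbb Z$, and $d(x,y)$ for the distance in $\T$. Singular values $\sigma_j(A)$ of a matrix and eigenvalues $\lambda_j(A)$ of a Hermitian matrix are listed in nonincreasing order. The symbol $\|\cdot\|_p$ stands for the Lebesgue norm of a function and for the Schatten norm of a matrix. The letters $C,c$ denote positive absolute constants, which may change from line to line; subscripts indicate dependence on parameters.

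A function $f\in L^1(\T)$, called the symbol, generates the Toeplitz matrices
\[
T_n(f)=[f_{i-j}]_{i,j=1}^n,\qquad f_k=\frac1{2\pi}\int_\T f(x)e^{-\ii kx}dx .
\]
Given a test function $F$, let
\[
E_n(F,f):=\sum_{j=1}^nF(\sigma_j(T_n(f)))-\frac n{2\pi}\int_\T F(|f(x)|)\,dx .
\]
The Avram--Parter theorem, or \emph{ergodic formula}, says that $E_n(F,f)/n\to0$ for $F\in C_c(\R)$; see \cite{Avram,Parter} and \cite[Chapter 6]{GLT1}. We are interested in how fast this happens.

Let $\vertiii f^2:=\sum_k|k||f_k|^2$. Widom \cite{Widom89} proved that $E_n(F,f)$ has a finite limit if $f$ is bounded, $\vertiii f<\infty$ and $F(x)=G(x^2)$ with $G\in C^3$. For $G\in C^3_c(\R)$, Barbarino \cite[Theorem 1]{Barb} turned this into an estimate for every $n$:
\begin{equation}\label{eq:barb}
|E_n(F,f)|\le2\vertiii f^2\left[c_1+2c_2\|f\|_\infty^2\right],
\end{equation}
with $c_1=2\|G'\|_1+\sqrt2\|G''\|_2$ and $c_2=2\|G''\|_1+\sqrt2\|G'''\|_2$. Two derivatives are in fact enough. The trace inequality of Laptev and Safarov \cite{LS}, applied to the multiplication by $\left[\begin{smallmatrix}0&f\\ \overline f&0\end{smallmatrix}\right]$, gives $|E_n(F,f)|\le\frac12\|F''\|_\infty\vertiii f^2$ for even $F$. A bound of this shape cannot go further: taking $n=1$, $f=a+\delta\cos x$ and $\delta\to0$, one sees that it forces $F''\in L^\infty(0,\infty)$. For rougher test functions the symbol has to be measured in another norm.

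Lipschitz test functions are singled out in \cite{Barb}, and they are needed in applications to quantum communication. For them, Mele, Barbarino, Giovannetti and Fanizza \cite[Theorem 3]{MBGF} obtained $E_n/n=O(n^{-k/(k+3/2)})$ for $C^k$ symbols, which is $O(n^{-2/5})$ when $k=1$. One can do better by comparing $T_n(f)$ with a circulant matrix in trace norm. By Peller's description of trace class Hankel operators \cite{Peller}, this standard argument gives $O(1/n)$ for $f$ in the Besov space $B^1_{1,1}$. That space does not contain $C^1(\T)$, and for $f'\in L^2$ the argument gives $O(\sqrt{\log n}/n)$. In the Wiener--Hopf setting, Sobolev \cite{Sob} and Leschke, Sobolev and Spitzer \cite{LSS} treat smooth real symbols and test functions that are smooth outside a finite set.

Here we find the exact worst-case behaviour. Define
\[
\|u\|_*:=\inf\left\{\Lambda>0:\int_\T\frac{|u|}\Lambda\log\Big(e+\frac{|u|}\Lambda\Big)dx\le1\right\},\qquad
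\omega(\phi;r):=\sup_{|h|\le r}\|\phi(\cdot+h)-\phi\|_\infty ,
\]
and $L(s):=\log\log(e^e+s)$. Thus $\|\cdot\|_*$ is the norm of $L\log L$, and $\|u\|_1\le\|u\|_*\le C_q\|u\|_q$ for $1<q\le\infty$.

\begin{theorem}\label{th:1}
Let $f:\T\to\mathbb C$ be absolutely continuous with $\|f'\|_*\le\Lambda$, where $0<\Lambda<\infty$, and let $F:\R\to\mathbb C$ be Lipschitz. Then, for every $n\ge1$,
\begin{equation}\label{eq:main}
|E_n(F,f)|\le C\Lambda\Big[\|F'\|_\infty+\sup_{1\le s\le n}\omega(F';\Lambda/s)\,L(s)\Big].
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] $|E_n(F,f)|\le C\Lambda\|F'\|_\infty\log\log(e^e+n)$;
\item[(ii)] if $\omega(F';r)=O(1/\log\log(1/r))$ as $r\to0$, then $\sup_n|E_n(F,f)|<\infty$.
\end{enumerate}
\end{theorem}

For these symbols, (ii) yields the same rate $O(1/n)$ as \eqref{eq:barb} with barely more than one derivative of the test function in place of three. By duality, (i) says that the Wasserstein distance $W_1$ between the empirical distribution of the singular values and its limit is at most $C\Lambda L(n)/n$. Our class of symbols is smaller than the one in \eqref{eq:barb}, although it contains all Lipschitz functions and all $W^{1,q}(\T)$ with $q>1$. We do not compute the absolute constant $C$.

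The double logarithm cannot be removed from either statement.

\begin{theorem}\label{th:2}
In each item below, $f:\T\to[0,\infty)$ is $1$-Lipschitz and $F$ is real with compact support.
\begin{enumerate}
\item[(a)] For every sufficiently small $r>0$ there are $f$ and $F\in C^\infty$, with $\|F'\|_\infty\le1$ and $\|F''\|_\infty\le1/r$, such that $E_n(F,f)\ge c\log\log(1/r)$ for all $n\ge1/r$.
\item[(b)] Let $\omega_0$ be a concave modulus of continuity with $\limsup_{r\to0}\omega_0(r)\log\log(1/r)=\infty$. There are $f$ and $F\in C^1$, with $\omega(F';\cdot)\le\omega_0$, such that $\sup_n|E_n(F,f)|=\infty$.
\item[(c)] For every $0<\varepsilon<1$ there are $f$ and a $1$-Lipschitz $F$ such that $E_n(F,f)\ge c_\varepsilon(\log\log n)^{1-\varepsilon}$ for all large $n$.
\end{enumerate}
\end{theorem}

Taking $r=1/n$ in (a), we conclude that
\[
c\log\log n\le\sup\big\{|E_n(F,f)|:\ f,F\text{ are $1$-Lipschitz}\big\}\le C\log\log n\qquad\text{for all large }n.
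\]

Section \ref{sec:known} collects the tools. Section \ref{sec:red} reduces $E_n$, up to a bounded error, to a coefficient introduced by Widom. Section \ref{sec:upper} estimates this coefficient and proves Theorem \ref{th:1}, and Section \ref{sec:lower} proves Theorem \ref{th:2}.

\section{Known results}\label{sec:known}

\subsection{Function norms}

Parseval's identity gives the Douglas formula
\begin{equation}\label{eq:douglas}
\vertiii u^2=\frac1{4\pi^2}\iint_{\T^2}\frac{|u(x)-u(y)|^2}{|e^{\ii x}-e^{\ii y}|^2}\,dx\,dy ,
\end{equation}
which we also use in polarized form. In the same way, for $u,v\in L^2(\T)$,
\begin{equation}\label{eq:fejer}
\sum_k\min\{|k|,n\}u_k\overline{v_k}=\frac1{8\pi^2}\iint_{\T^2}\frac{|e^{\ii nx}-e^{\ii ny}|^2}{|e^{\ii x}-e^{\ii y}|^2}(u(x)-u(y))\overline{(v(x)-v(y))}\,dx\,dy .
\end{equation}
The maximal function $Mu(x)=\sup_{0<|h|\le\pi}\frac1h\int_x^{x+h}|u|$ satisfies the Hardy--Littlewood inequality $\|Mu\|_1\le C\|u\|_*$; see \cite{Zyg}.

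\subsection{Smoothing of symbols and test functions}

Let $K_n\ge0$ be a Jackson kernel \cite{DL}, that is, a trigonometric polynomial of degree at most $n/4$ with $\int_\T K_n=1$ and $\int_{-\pi}^\pi|x|K_n\le C/n$. For $g=f*K_n$ and $q\in\{1,\infty\}$,
\begin{equation}\label{eq:jackson}
\|f-g\|_q\le\frac Cn\|f'\|_q,\qquad\|g'\|_q\le\|f'\|_q,\qquad\|g'\|_*\le\|f'\|_* .
\end{equation}
For a Lipschitz function $F$, let $F_r$ be its convolution with a standard nonnegative mollifier supported in $[-r,r]$. Then $\|F_r'\|_\infty\le\|F'\|_\infty$ and
\begin{equation}\label{eq:moll}
\|F-F_r\|_\infty\le r\|F'\|_\infty,\qquad\omega(F_r';\cdot)\le\omega(F';\cdot),\qquad\|F_r''\|_\infty\le\frac Cr\,\omega(F';r).
\end{equation}

\subsection{Toeplitz matrices}

Since $T_n(u)$ is a compression of the multiplication by $u$, we have $T_n(u)^HT_n(u)\le T_n(|u|^2)$ and $\|T_n(u)\|_\infty\le\|u\|_\infty$. For real $u$, its eigenvalues lie between $\inf u$ and $\sup u$. We also need
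\begin{equation}\label{eq:trace}
\|T_n(u)\|_1\le\frac n{2\pi}\|u\|_1,\qquad\sum_j|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_1\quad(A,B\text{ Hermitian});
\end{equation}
see \cite[Theorem 6.2]{GLT1} and \cite{Bhatia}. For real $f$ we set
\[
D_n(F,f):=\sum_{j=1}^nF(\lambda_j(T_n(f)))-\frac n{2\pi}\int_\T F(f(x))\,dx ,
\]
so that $D_n=E_n$ when $f\ge0$. By \eqref{eq:jackson} and \eqref{eq:trace},
\begin{equation}\label{eq:topoly}
|D_n(F,f)-D_n(F,f*K_n)|\le C\|F'\|_\infty\|f'\|_1 .
\end{equation}
Finally, we use two forms of the strong Szeg\H o theorem.

\begin{lemma}[\cite{Widom76,Simon}]\label{lem:szego}
If $v\in C^\infty(\T)$ is complex-valued, then $e^{-nv_0}\det T_n(e^v)\to\exp\sum_{k\ge1}kv_kv_{-k}$. If $v$ is real and continuous, then $\log\det T_n(e^v)-nv_0$ is nondecreasing in $n$ and tends to $\frac12\vertiii v^2$.
\end{lemma}

\section{Reduction to Widom's Coefficient}\label{sec:red}

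\subsection{From singular values to eigenvalues}

\begin{lemma}\label{lem:sv}
If $f:\T\to\mathbb C$ is absolutely continuous, then $\sum_{j=1}^n|\sigma_j(T_n(f))-\lambda_j(T_n(|f|))|\le C\|f'\|_*$.
\end{lemma}

\begin{proof}
Put $\rho=|f|$ and, with the convention $0/0=0$,
\[
Q=\frac1{4\pi^2}\iint_{\T^2}\frac{|f(x)-f(y)|^2}{\max\{\rho(x),\rho(y)\}}\,\frac{dx\,dy}{|e^{\ii x}-e^{\ii y}|^2}.
\]
We first bound $Q$ with the maximal function, in the spirit of the estimates for $|u|^a$ in \cite{Mir}. If $\rho(y)\le\rho(x)$, then $|f(x)-f(y)|\le\min\{2\rho(x),d(x,y)Mf'(x)\}$. By symmetry,
\[
Q\le C\int_{\{\rho>0\}}\int_0^\infty\min\Big\{\frac{4\rho(x)}{h^2},\frac{Mf'(x)^2}{\rho(x)}\Big\}dh\,dx\le C\|Mf'\|_1\le C\|f'\|_* .
\]

Write $\sigma_j=\sigma_j(T_n(f))$, $\lambda_j=\lambda_j(T_n(\rho))$, $\mu_j=\lambda_j(T_n(\rho^2))^{1/2}$ and $\Sigma=\frac n{2\pi}\int\rho=\sum_j\lambda_j$. Both $T_n(f)^HT_n(f)$ and $T_n(\rho)^2$ are at most $T_n(\rho^2)$. Hence $\sigma_j\le\mu_j$ and $\lambda_j\le\mu_j$, which gives
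\[
\sum_j|\sigma_j-\lambda_j|\le2\Big(\sum_j\mu_j-\Sigma\Big)+\Big(\Sigma-\sum_j\sigma_j\Big).
\]

For the first bracket we use $\int_0^\infty\log(1+a^2/\tau^2)\,d\tau=\pi a$ for $a\ge0$, and Lemma \ref{lem:szego}:
\[
\pi\Big(\sum_j\mu_j-\Sigma\Big)=\int_0^\infty\Big[\log\det T_n(\rho^2+\tau^2)-\frac n{2\pi}\int_\T\log(\rho^2+\tau^2)\,dx\Big]d\tau\le\frac12\int_0^\infty\vertiii{\log(\rho^2+\tau^2)}^2d\tau .
\]
For $0\le b\le a$ with $a>0$, Minkowski's inequality in $L^2((0,\infty),d\tau)$ gives
\[
\Big\|\log\frac{a^2+\tau^2}{b^2+\tau^2}\Big\|_2\le\int_b^a\Big\|\frac{2u}{u^2+\tau^2}\Big\|_2du=2\sqrt\pi(\sqrt a-\sqrt b)\le2\sqrt\pi\,\frac{a-b}{\sqrt a}.
\]
By \eqref{eq:douglas}, the first bracket is at most $2Q$.

For the second bracket let $v=f/\rho$, with $v=0$ where $f=0$. Then $T_n(v)$ is a contraction, so
\[
\sum_j\sigma_j\ge\re\Tr\big(T_n(f)T_n(v)^H\big)=\re\sum_k(n-|k|)_+f_k\overline{v_k}=\Sigma-\re\sum_k\min\{|k|,n\}f_k\overline{v_k}.
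\]
Since $|v(x)-v(y)|\le2|f(x)-f(y)|/\max\{\rho(x),\rho(y)\}$, identity \eqref{eq:fejer} bounds the second bracket by $4Q$.
\end{proof}

\subsection{Changing the size of the matrix}

The next proof uses Berg's idea of gradual exchange \cite{Berg}. A slow rotation splices a circulant matrix into the middle of a Toeplitz matrix.

\begin{lemma}\label{lem:berg}
Let $g$ be a real trigonometric polynomial of degree at most $n/4$, and let $F$ be Lipschitz. For every $m\ge2n$,
\[
|D_{n+m}(F,g)-D_n(F,g)|\le C\|F'\|_\infty\|g'\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the $m\times m$ circulant matrix with entries $\mathcal C_{ij}=\sum_{k\equiv i-j\ (\mathrm{mod}\ m)}g_k$. Its leading $n\times n$ block is $T:=T_n(g)$, and its eigenvalues are $g(2\pi k/m)$, $1\le k\le m$. A Riemann sum estimate gives
\begin{equation}\label{eq:riemann}
\Big|\Tr F(\mathcal C)-\frac m{2\pi}\int_\T F(g)\Big|\le\|(F\circ g)'\|_1\le\|F'\|_\infty\|g'\|_1 .
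\end{equation}

Fix a real $\vartheta\in C_c^\infty(\R)$ equal to $0$ on $[0,1/4]$ and to $\pi/2$ on $[3/4,1]$. Set $\vartheta_i=\vartheta(i/n)$, $c_i=\cos\vartheta_i$ and $s_i=\sin\vartheta_i$. Let $(e_i)$ and $(e_i')$ be the standard bases of $\mathbb C^n$ and $\mathbb C^m$, and consider the orthonormal basis of $\mathbb C^n\oplus\mathbb C^m$ given by
\[
v_i=c_ie_i+s_ie_i'\quad(i\le n),\qquad v_j=e_j'\quad(n<j\le m),\qquad v_{m+i}=c_ie_i'-s_ie_i\quad(i\le n).
\]
Let $H$ be the matrix of $T\oplus\mathcal C$ in this basis.

For $i\le n<j\le m$ we have $\mathcal C_{ij}=g_{i-j}+g_{m+i-j}$. The first term vanishes unless $i>3n/4$, and the second vanishes unless $i\le n/4$. Therefore
\[
H_{ij}=s_i\mathcal C_{ij}=g_{i-j},\qquad H_{m+i,j}=c_i\mathcal C_{ij}=g_{m+i-j}.
\]
For $n<i,j\le m$ we have $H_{ij}=g_{i-j}$. Thus $H-T_{n+m}(g)$ vanishes outside its four $n\times n$ corner blocks. Two of these blocks have entries $g_{i-j}(\cos(\vartheta_i-\vartheta_j)-1)$, and the other two have entries $\pm g_{i-j}\sin(\vartheta_i-\vartheta_j)$.

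Let $\Theta=\diag(\vartheta_1,\dots,\vartheta_n)$. Each corner block is a combination, with coefficients of modulus $1/2$, of the two matrices $e^{\pm\ii\Theta}Te^{\mp\ii\Theta}-T$. For Hermitian $Z$, differentiation in $\xi$ shows that $\|e^{\ii\xi Z}Te^{-\ii\xi Z}-T\|_1\le|\xi|\,\|[Z,T]\|_1$. Hence $\|H-T_{n+m}(g)\|_1\le4\|[\Theta,T]\|_1$.

Now write $\vartheta(y)=\int\hat\vartheta(\xi)e^{\ii\xi y}d\xi$ and take $Z=\diag(1,\dots,n)$. Then $\Theta=\vartheta(Z/n)$ and $[Z,T]=-\ii T_n(g')$. By the same inequality and \eqref{eq:trace},
\[
\|[\Theta,T]\|_1\le\int|\hat\vartheta(\xi)|\frac{|\xi|}n\,\|T_n(g')\|_1\,d\xi\le C\|g'\|_1 .
\]
So $|\Tr F(T_{n+m}(g))-\Tr F(T)-\Tr F(\mathcal C)|\le C\|F'\|_\infty\|g'\|_1$, and \eqref{eq:riemann} concludes the proof.
\end{proof}

\subsection{Widom's coefficient at finite size}

Following Widom \cite{Widom82}, for real $a,b$ and real $f$ we define
\begin{gather*}
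N_F(a,b,\theta)=F((1-\theta)a+\theta b)-(1-\theta)F(a)-\theta F(b),\\
U_F(a,b)=\int_0^1\frac{N_F(a,b,\theta)}{\theta(1-\theta)}\,d\theta,\qquad
B(F,f)=\frac1{4\pi^2}\iint_{\T^2}\frac{U_F(f(x),f(y))}{|e^{\ii x}-e^{\ii y}|^2}\,dx\,dy .
\end{gather*}
The elementary bounds
\begin{equation}\label{eq:N}
|N_F|\le2\theta(1-\theta)\|F'\|_\infty|a-b|,\qquad|N_F|\le\tfrac12\theta(1-\theta)\|F''\|_\infty|a-b|^2
\end{equation}
show that $B(F,f)$ converges absolutely if $f$ is Lipschitz and $F\in C^2$.

For $\im z<0$ let $\ell_z(u)=\log(u-z)$, with the principal branch. Then $U_{\ell_z}(a,b)=\frac12(\ell_z(a)-\ell_z(b))^2$, because both sides vanish at $b=a$ and have the same derivative in $b$. For a real trigonometric polynomial $g$, formula \eqref{eq:douglas} gives
\begin{equation}\label{eq:S}
S(z):=B(\ell_z,g)=\sum_{k\ge1}k\,(\ell_z\circ g)_k(\ell_z\circ g)_{-k}.
\end{equation}

\begin{lemma}\label{lem:widom}
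If $g$ is a real trigonometric polynomial of degree at most $n/4$ and $F\in C^2(\R)$ is Lipschitz, then
\[
|D_n(F,g)-B(F,g)|\le C\|F'\|_\infty\|g'\|_1 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:berg} it suffices to know that $D_m(F,g)\to B(F,g)$ as $m\to\infty$. This is Widom's formula, and we include a short proof. Lemma \ref{lem:berg} implies $\sup_m|D_m(F,g)|\le C_g\|F'\|_\infty$. Lemma \ref{lem:szego} gives $\exp D_m(\ell_z,g)\to\exp S(z)$. When $|\im z|$ is large, all these exponents have modulus less than $1$, so $D_m(\ell_z,g)\to S(z)$.

Let $I$ be a compact interval containing the range of $g$. The functions $\ell_z''=-(u-z)^{-2}$ with $|\im z|$ large span a dense subspace of $C(I)$, since a measure that annihilates them has vanishing moments. The functionals $D_m(\cdot,g)$ and $B(\cdot,g)$ vanish on affine functions and are uniformly bounded on $C^2(I)$. The convergence therefore extends to all $F\in C^2(I)$.
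\end{proof}

\section{Widom Estimation}\label{sec:upper}

In this section we prove Theorem \ref{th:1}. We work with the increasing weight
\[
\kappa(r)=\frac1{\log\log(e^{100}+1/r)},\qquad\kappa(0)=0 .
\]
It is comparable to $1/L(1/r)$, and $0\le r\kappa'(r)\le\kappa(r)/100$. Consequently
\begin{equation}\label{eq:kappa}
\kappa\le1,\qquad\kappa(r)/r\ \text{is decreasing},\qquad\kappa(r')\le\kappa(r)(1+r'/r)^{1/4}.
\end{equation}

\begin{proposition}\label{prop:key}
Let $g$ be a real trigonometric polynomial with $\|g'\|_*\le1$, and let $S$ be given by \eqref{eq:S}. Let $\phi\in C_c(\R)$ be real with $|\phi(u)-\phi(v)|\le\kappa(|u-v|)$ for all $u,v$. Then, for every $\eta>0$,
\[
\Big|\int_\R\phi(\lambda)S(\lambda-\ii\eta)\,d\lambda\Big|\le C .
\]
\end{proposition}

We may assume that $g$ is not constant. Functions on the half-cylinder $\Omega=\T\times(0,\infty)$ are identified with periodic functions of $\zeta=x+\ii t$ in the upper half-plane $\mathbb H$. Integrals over $\Omega$ are with respect to $dx\,dt$. The dot denotes the \emph{bilinear} product on $\mathbb C^2$, and $\nabla^\perp u=(-u_t,u_x)$.

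We extend $g$ to a map $W:\Omega\to\mathbb H$ that is nearly conformal or nearly anticonformal, up to an error $\gamma$. One may think of $W$ as a version of the Beurling--Ahlfors extension \cite{BA} that is allowed to fold. The double logarithm comes from the size of this error.

\subsection{An extension of the symbol}

Let $w$ be the Poisson extension of $g$, and put $p=w_x$ and $\beta=t|\nabla p|$. We average with the Berezin transform
\[
\A u(\zeta)=\frac4\pi\int_{\mathbb H}\frac{t^2}{|\zeta-\overline{\zeta'}|^4}\,u(\zeta')\,dx'dt' .
\]
This is the mean of $u\circ\varphi$ over the unit disc, where $\varphi$ is a M\"obius map of the disc onto $\mathbb H$ with $\varphi(0)=\zeta$. For periodic $u\ge0$,
\begin{equation}\label{eq:slice}
\int_\R\frac4\pi\frac{t^2\,dx}{|\zeta-\overline{\zeta'}|^4}=\frac{2t^2}{(t+t')^3},\qquad
\int_\T\A u(x,t)\,dx=\int_\Omega\frac{2t^2}{(t+t')^3}\,u(x',t')\,dx'dt' .
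\end{equation}
Define the smooth functions
\[
\gamma=\A\beta>0,\qquad b=\sqrt{p^2+\gamma^2},\qquad s=p/b,\qquad W=w-tw_t+\ii tb,\qquad\Gamma=\nabla W-\ii s\nabla^\perp W .
\]

\begin{lemma}\label{lem:ext}
On $\Omega$ we have
\begin{gather}
\beta\le2\gamma,\qquad\A|p|\le|p|+\tfrac83\gamma,\qquad t|\nabla s|\le8\gamma^2/b^2,\label{eq:ext1}\\
|\nabla W-(p,\ii b)|\le9\gamma,\qquad|\nabla W|\le11b,\qquad|\Gamma|\le C\gamma .\label{eq:ext2}
\end{gather}
Moreover $b\le C_g/(1+t)$, the map $W$ is bounded and Lipschitz, and $W\to g$, $b\to|g'|$ uniformly as $t\to0$.
\end{lemma}

\begin{proof}
Fix $\zeta$ and let $\nu(r)$ be the mean of $|\nabla(p\circ\varphi)|$ on the circle of radius $r$. It is nondecreasing by subharmonicity. On that circle $\beta\circ\varphi=\frac12(1-r^2)|\nabla(p\circ\varphi)|$, so
\[
\gamma(\zeta)=\int_0^1r(1-r^2)\nu(r)\,dr\ge\tfrac14\nu(0)=\tfrac12\beta(\zeta).
\]
Integration along radii gives $\A|p|(\zeta)\le|p(\zeta)|+\int_0^1(1-r^2)\nu(r)\,dr$. The last integral is at most $\frac83\gamma(\zeta)$, by Chebyshev's inequality for the nondecreasing functions $r$ and $\nu$ and the measure $(1-r^2)dr$.

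Differentiating the kernel of $\A$, we get $t|\nabla\gamma|\le6\gamma$, and hence $t|\nabla b|\le8\gamma$. The bound on $\nabla s$ follows from $\nabla s=(\gamma^2\nabla p-p\gamma\nabla\gamma)/b^3$. Since $w$ is harmonic,
\[
W_x=p-tp_t+\ii tb_x,\qquad W_t=\ii b+tp_x+\ii tb_t .
\]
This proves the first two bounds in \eqref{eq:ext2}. If $\nabla W$ is replaced by $(p,\ii b)$ in the definition of $\Gamma$, the result is $(p-sb,\ii(b-sp))=(0,\ii\gamma^2/b)$. This proves the third.

Finally, $|p|\le C_ge^{-t}$ and $\beta\le C_gte^{-t}$, so \eqref{eq:slice} gives $\gamma\le C_g\min\{t,1/t\}$. The remaining assertions follow.
\end{proof}

\begin{lemma}\label{lem:J}
We have $\displaystyle J:=\int_\Omega\kappa(tb)\frac{\gamma^2}{tb}\le C$.
\end{lemma}

\begin{proof}
For $a\in\{0,1\}$, the Cauchy--Schwarz inequality and \eqref{eq:ext1} give
\[
\gamma^2\le\A(|p|+\beta+a)\,\A\Big(\frac{\beta^2}{|p|+\beta+a}\Big)\le C(b+a)\,\A\Big(\frac{\beta^2}{|p|+\beta+a}\Big).
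\]
Distinguishing the cases $b\le1$ and $b>1$, we see that $\kappa(tb)\gamma^2/b\le\kappa(t)\gamma^2/b+2\gamma^2/(b+1)$. By \eqref{eq:kappa}, $\int_0^\infty2t\kappa(t)(t+t')^{-3}dt\le C\kappa(t')/t'$, and the same holds with $1$ in place of $\kappa$. Thus \eqref{eq:slice} yields $J\le C(J_0+J_1)$, where
\[
J_0=\int_\Omega\frac{\kappa(t)\beta^2}{t(|p|+\beta)},\qquad J_1=\int_\Omega\frac{t|\nabla p|^2}{|p|+1}.
\]

For $0<\epsilon\le1$ let
\[
\Psi_\epsilon(u)=(|u|+\epsilon)\log(1+|u|/\epsilon)-|u|,\qquad\Phi_\epsilon(t)=\int_\T\Psi_\epsilon(p(x,t))\,dx .
\]
Then $\Psi_\epsilon\in C^2$ is nonnegative and $\Psi_\epsilon''=1/(|u|+\epsilon)$. By Jensen's inequality, the integral over $\T$ of any convex function of $p(\cdot,t)$ is nonincreasing in $t$. In particular $\Phi_\epsilon'\le0$. Since $p$ is harmonic, $\Phi_\epsilon''=\int_\T|\nabla p|^2/(|p|+\epsilon)\,dx$. An integration by parts gives, for $0\le t_0<t_1$,
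\begin{equation}\label{eq:green}
\int_{t_0}^{t_1}(t-t_0)\int_\T\frac{|\nabla p|^2}{|p|+\epsilon}\,dx\,dt\le\Phi_\epsilon(t_0)-\Phi_\epsilon(t_1).
\end{equation}
It follows that $J_1\le\Phi_1(0)\le\int|g'|\log(1+|g'|)\le1$.

For $J_0$, let $A(t)=\|p(\cdot,t)\|_1$, which is nonincreasing and at most $1$. We have
\[
\big|\Psi_\epsilon(u)-|u|\log(1/\epsilon)\big|\le C\big(1+|u|\log(e+|u|)\big),\qquad\text{so}\qquad|\Phi_\epsilon(t)-A(t)\log(1/\epsilon)|\le C .
\]
For $k\ge0$ put $\tau_k=\exp(-e^{2^k})$ and $\epsilon_k=e^{-2^{k+1}}$. Then $\epsilon_k\log(1/\tau_{k+1})=1$. For $t\in[\tau_{k+1},\tau_k]$,
\[
\kappa(t)\le2^{-k},\qquad t\le2(t-\tau_{k+2}),\qquad\frac{\beta^2}{|p|+\beta}\le\epsilon_k+\frac{\beta^2}{|p|+\epsilon_k}.
\]
By \eqref{eq:green}, this range of $t$ contributes to $J_0$ at most
\[
2^{-k}\big[2\pi+2\Phi_{\epsilon_k}(\tau_{k+2})-2\Phi_{\epsilon_k}(\tau_k)\big]\le C2^{-k}+4\big[A(\tau_{k+2})-A(\tau_k)\big].
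\]
The last terms telescope, so the sum over $k$ is at most $C$. For $t\ge\tau_0$ the integrand of $J_0$ is at most $|\nabla p|\le Ce^{-t}\|g'\|_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

For $\im z<0$ let $V$ be the Poisson extension of $\ell_z\circ g$, and put
\[
Y=\log(W-z),\qquad R=Y-V .
\]
The gradient of $V$ is bounded and decays exponentially in $t$. Also $|R|\le C_{g,z}\min\{t,1\}$ and $|\nabla R|\le C_{g,z}/(1+t)$. Since $V$ is harmonic,
\begin{equation}\label{eq:orth}
\int_\Omega\nabla V\cdot\nabla\psi=0\quad\text{for every bounded Lipschitz $\psi$ vanishing at $t=0$}.
\end{equation}
A computation with Fourier series gives $\int_\Omega\nabla V\cdot\nabla V=4\pi S(z)$. Taking $\psi=R$ in \eqref{eq:orth}, we obtain
\begin{equation}\label{eq:split}
4\pi S(z)=\int_\Omega\frac{\nabla W\cdot\nabla W}{(W-z)^2}-\int_\Omega\nabla R\cdot\nabla R .
\end{equation}
We set $z=\lambda-\ii\eta$ and integrate each term against $\phi(\lambda)$.

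\paragraph{The second term.}
Fix $z$, and let $\varrho=\kappa(|W-z|)$ and $\|u\|_\varrho^2=\int_\Omega\varrho|u|^2$. Since $|W-z|\ge tb+\eta$ and $|\nabla W|\le11b$, the weight $\varrho$ is Lipschitz and $t|\nabla\varrho|\le\varrho/8$. Apply Hardy's inequality $\int_0^\infty|u|^2t^{-2}dt\le4\int_0^\infty|u_t|^2dt$ to $u=\varrho^{1/2}R$. It gives $\|R/t\|_\varrho\le2\|\nabla R\|_\varrho+\frac18\|R/t\|_\varrho$, and hence $\|R/t\|_\varrho\le3\|\nabla R\|_\varrho$. For $\psi=\varrho\overline R$ we deduce
\begin{equation}\label{eq:coercive}
\Big|\int_\Omega\nabla R\cdot\nabla\psi\Big|\ge\|\nabla R\|_\varrho^2-\tfrac18\|\nabla R\|_\varrho\|R/t\|_\varrho\ge\tfrac58\|\nabla R\|_\varrho^2 .
\end{equation}

On the other hand, $\nabla Y=\Gamma/(W-z)+\ii s\nabla^\perp Y$ and $\dv\nabla^\perp Y=0$. By \eqref{eq:orth} and an integration by parts,
\[
\int_\Omega\nabla R\cdot\nabla\psi=\int_\Omega\nabla Y\cdot\nabla\psi=\int_\Omega\frac{\Gamma\cdot\nabla\psi-\ii\psi\,\nabla s\cdot\nabla^\perp W}{W-z}.
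\]
The boundary terms $\int_\T s\psi Y_x\,dx$ tend to $0$ as $t\to0$ and as $t\to\infty$. By Lemma \ref{lem:ext}, $|\Gamma|+t|\nabla s||\nabla W|\le C\gamma$. The last integral is therefore bounded by $C\|\gamma/(W-z)\|_\varrho\|\nabla R\|_\varrho$, and \eqref{eq:coercive} gives
\[
\|\nabla R\|_\varrho\le C\|\gamma/(W-z)\|_\varrho .
\]
By \eqref{eq:kappa},
\[
\int_\R\frac{\kappa(|W-z|)}{|W-z|^2}\,d\lambda\le C\frac{\kappa(tb+\eta)}{tb+\eta}\le C\frac{\kappa(tb)}{tb},\qquad\text{so}\qquad\int_\R\int_\Omega\varrho|\nabla R|^2\,d\lambda\le CJ .
\]
As $\varrho\ge\kappa(\eta)>0$, this also justifies the use of Fubini's theorem below.

Fix a point of $\Omega$. There $\nabla R$ is holomorphic in $z$ for $\im z<0$, and it is $O(1/|z|)$ at infinity. For $\nabla V$, this follows by writing $\log(g-z)=\log(-z)+\log(1-g/z)$. Cauchy's theorem then gives $\int_\R\nabla R\cdot\nabla R\,d\lambda=0$. We may thus replace $\phi(\lambda)$ by $\phi(\lambda)-\phi(\re W)$, whose modulus is at most $\varrho$. Therefore
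\begin{equation}\label{eq:second}
\Big|\int_\R\phi(\lambda)\int_\Omega\nabla R\cdot\nabla R\,d\lambda\Big|\le CJ .
\end{equation}

\paragraph{The first term.}
Use coordinates $\xi+\ii y$ in the target half-plane, and let $P_y$ be the Poisson kernel. Put $\phi_\eta=P_\eta*\phi$ and $h(\xi+\ii y)=(P_y*\phi_\eta)(\xi)$. Then $\pi h(\zeta)$ is the imaginary part of the holomorphic function $\int\phi(\lambda)(\lambda-\ii\eta-\zeta)^{-1}d\lambda$, so
\[
\Big|\int_\R\frac{\phi(\lambda)\,d\lambda}{(W-z)^2}\Big|=\pi|(\nabla h)(W)| .
\]
Moreover $|\nabla W\cdot\nabla W|=|\Gamma\cdot\nabla W|\le C\gamma b$. Hence
\begin{equation}\label{eq:first}
\Big|\int_\R\phi(\lambda)\int_\Omega\frac{\nabla W\cdot\nabla W}{(W-z)^2}\,d\lambda\Big|\le C\int_\Omega|(\nabla h)(W)|\,\gamma b .
\end{equation}

To estimate this we adapt the Green's formula argument for Carleson measures, which is based on the Garsia function $\mathcal G=P_y*(\phi_\eta^2)-h^2$; see \cite[Chapter VI]{Garnett}. It satisfies $\Delta\mathcal G=-2|\nabla h|^2$. Neither $\mathcal G$ nor $\nabla h$ changes when a constant is subtracted from $\phi_\eta$. At the point $\xi+\ii y$, subtract $\phi_\eta(\xi)$ and use
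\[
|\phi_\eta(u)-\phi_\eta(\xi)|\le\kappa(y)(1+|u-\xi|/y)^{1/4},\qquad y|\nabla P_y|\le CP_y .
\]
We find
\[
y|\nabla h|\le C\kappa(y),\qquad|\mathcal G|+y|\nabla\mathcal G|\le C\kappa(y)^2 .
\]
With $\mathbf e=(0,1)$ and a constant $C_1$, consider the vector field
\[
X=\frac{\mathcal G\,\mathbf e-y\nabla\mathcal G}{2\kappa(y)}+C_1\kappa(y)\,\mathbf e,\qquad
\mu:=\dv X=\frac{y|\nabla h|^2}{\kappa(y)}+\kappa'(y)\Big(C_1-\frac{\mathcal G-y\mathcal G_y}{2\kappa(y)^2}\Big).
\]
If the absolute constant $C_1$ is large enough, then
\begin{equation}\label{eq:mu}
|X|\le C\kappa(y),\qquad\frac{y|\nabla h|^2}{\kappa(y)}\le\mu\le C\frac{\kappa(y)}y .
\end{equation}
Since $\im W=tb$, the Cauchy--Schwarz inequality bounds the right side of \eqref{eq:first} by $C\sqrt{\mathcal IJ}$, where
\[
\mathcal I=\int_\Omega\mu(W)\,b^2 .
\]

It remains to bound $\mathcal I$. By \eqref{eq:ext2}, the Jacobian $\Jac W=\im(\overline{W_x}W_t)$ satisfies $|\Jac W-pb|\le C\gamma b$. Therefore $|s\Jac W-b^2|\le C\gamma b$, and so
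\[
b^2\le2s\Jac W+C\gamma^2 .
\]
By \eqref{eq:mu}, $\int_\Omega\mu(W)\gamma^2\le CJ$. The form $\alpha=X_1\,dy-X_2\,d\xi$ has $d\alpha=\mu\,d\xi\wedge dy$, and its pullback satisfies $|W^*\alpha|\le C\kappa(tb)\,b$. On $\Omega'=\T\times[t_0,t_1]$, Stokes' theorem and \eqref{eq:ext1} give
\begin{align*}
\Big|\int_{\Omega'}s\,\mu(W)\Jac W\Big|&=\Big|\int_{\partial\Omega'}s\,W^*\alpha-\int_{\Omega'}ds\wedge W^*\alpha\Big|\\
&\le C\int_\T\big(b(x,t_0)+b(x,t_1)\big)\,dx+C\int_\Omega\frac{\gamma^2}{tb^2}\,\kappa(tb)\,b .
\end{align*}
Letting $t_0\to0$ and $t_1\to\infty$, we obtain $\mathcal I\le C(\|g'\|_1+J)$. The proposition now follows from \eqref{eq:split}, \eqref{eq:second}, \eqref{eq:first} and Lemma \ref{lem:J}. \qed

\subsection{Proof of Theorem \ref{th:1}}

Replacing $f$ by $f/\Lambda$ and $F$ by $F(\Lambda\,\cdot)/\Lambda$, we may take $\Lambda=1$. We may also assume that $F$ is real and that the bracket in \eqref{eq:main} is at most $1$.

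The function $|f|$ is absolutely continuous and $\big||f|'\big|\le|f'|$. Let $g=|f|*K_n$, so that $\|g'\|_*\le1$. By Lemma \ref{lem:sv}, \eqref{eq:topoly} and \eqref{eq:moll},
\[
|E_n(F,f)-D_n(F_{1/n},g)|\le C .
\]

We claim that $\omega(F_{1/n}';r)\le C\kappa(r)$ for all $r>0$. For $r\ge1$ this holds because $\|F'\|_\infty\le1$. For $1/n\le r\le1$ it holds because $\omega(F';r)\le1/L(1/r)$. For $r<1/n$, \eqref{eq:moll} and \eqref{eq:kappa} give $\omega(F_{1/n}';r)\le Cnr\,\kappa(1/n)\le C\kappa(r)$.

Let $\chi:\R\to[0,1]$ be $1$-Lipschitz, compactly supported and equal to $1$ on the range of $g$. For a small absolute constant $c_0>0$, the function $\phi=c_0\chi F_{1/n}'$ satisfies the hypothesis of Proposition \ref{prop:key}. Define
\[
H_\eta(u)=-\frac1\pi\im\int_\R\phi(\lambda)\,\ell_{\lambda-\ii\eta}(u)\,d\lambda .
\]
This function is smooth, $H_\eta'=P_\eta*\phi$, and $B(H_\eta,g)=-\frac1\pi\im\int\phi(\lambda)S(\lambda-\ii\eta)\,d\lambda$. Lemma \ref{lem:widom} and Proposition \ref{prop:key} give $|D_n(H_\eta,g)|\le C$ for every $\eta>0$.

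As $\eta\to0$, $H_\eta'\to c_0F_{1/n}'$ uniformly on the range of $g$. The functional $D_n(\cdot,g)$ vanishes on constants and involves only values on that range. Hence $|D_n(F_{1/n},g)|\le C$, which proves \eqref{eq:main}. Statement (i) follows from $\omega(F';r)\le2\|F'\|_\infty$, and (ii) is immediate. \qed

\section{Lower Estimation}\label{sec:lower}

In this section we prove Theorem \ref{th:2}. Let $B_r(F,f)$ be the integral defining $B(F,f)$, restricted to the pairs with $d(x,y)\ge r$. We write $d$ for $d(x,y)$ inside integrals.

\begin{lemma}\label{lem:trunc}
Let $f$ and $F$ be real and $1$-Lipschitz. If $0<r\le1$ and $n\ge1/r$, then
\[
|D_n(F_r,f)-B_r(F,f)|\le C .
\]
Consequently $|D_n(F,f)-B_{1/n}(F,f)|\le C$ for every $n$.
\end{lemma}

\begin{proof}
Let $g=f*K_n$. It is $1$-Lipschitz and $\|f-g\|_\infty\le Cr$. By \eqref{eq:topoly} and Lemma \ref{lem:widom}, $|D_n(F_r,f)-B(F_r,g)|\le C$. Since $\|F_r''\|_\infty\le C/r$, the second bound in \eqref{eq:N} gives $|B(F_r,g)-B_r(F_r,g)|\le C$.

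The difference between $N_{F_r}(g(x),g(y),\theta)$ and $N_F(f(x),f(y),\theta)$ is at most $Cr$ in modulus. By \eqref{eq:N} it is also at most $4\theta(1-\theta)d$, hence at most $C\sqrt{\theta(1-\theta)rd}$. Therefore
\[
|B_r(F_r,g)-B_r(F,f)|\le C\int_r^\infty\sqrt r\,u^{-3/2}du\le C .
\]
The last assertion follows by taking $r=1/n$ and using \eqref{eq:moll}.
\end{proof}

\subsection{Nested trapezoidal waves}

Let $m_1,m_2,\dots$ be positive integers with $\sum_j1/m_j\le1/2$. Put $h_0=2\pi$ and $h_j=h_{j-1}/(2m_j)$, so that $h_j\le h_{j-1}/4$.

The only \emph{cell} of generation $1$ is $[0,2\pi]$. Each cell of generation $j$ has length $h_{j-1}$, and we cut it into $2m_j$ intervals of length $h_j$. The first and the $(m_j+1)$-th of these are called \emph{ramps} of generation $j$. The others are the cells of generation $j+1$.

Let $u_j$ vanish outside the cells of generation $j$. On each such cell, let $u_j$ rise from $0$ to $h_j$ along the first ramp, stay at $h_j$, descend to $0$ along the second ramp, and then stay at $0$. Set
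\[
f=\sum_{j\ge1}u_j,\qquad\mathcal K=\Big\{\sum_{j\ge1}\delta_jh_j:\ \delta_j\in\{0,1\}\Big\}\subset[0,3].
\]
The ramps have disjoint interiors. Hence $f\ge0$ is $1$-Lipschitz, and it is affine on each ramp. Let $F(u)=\operatorname{dist}(u,\mathcal K)$ for $0\le u\le\max\mathcal K$, and $F=0$ elsewhere. Then $F\ge0$ is $1$-Lipschitz.

Let $\Pi$ be the set of points that lie in a cell of every generation. Every other point lies in a ramp. The function $f$ maps $\Pi$ and the endpoints of all ramps into $\mathcal K$. Since $\prod_j(1-1/m_j)\ge1/2$, the set $\Pi$ fills at least half of every cell.

\begin{lemma}\label{lem:example}
For these $f$ and $F$, and for $0<r\le1$,
\[
B_r(F,f)\ge c\sum_{j:\,h_j\ge r}\frac{\log m_j}{m_j}-C .
\]
\end{lemma}

\begin{proof}
\emph{Pairs in the same ramp.} Identify the ramp with $[0,h]$, and let $\mathcal F$ be a primitive of $F\circ f$. Since $f$ is affine there, for $0<u<h$ we have
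\[
\int_0^{h-u}N_F(f(x),f(x+u),\theta)\,dx=\Big[N_{\mathcal F}(x,x+u,\theta)\Big]_{x=0}^{x=h-u}.
\]
By \eqref{eq:N}, this has modulus at most $\theta(1-\theta)u^2$. So the ramp contributes at most $Ch$ in modulus to $B_r$, and all ramps together contribute at most $C$.

\emph{Other pairs not in $\Pi\times\Pi$.} Let $\delta(x)$ be the distance from $x$ to the nearest endpoint of its ramp, and let $\delta=0$ on $\Pi$. Then $F(f(x))\le\delta(x)$. For almost every pair under consideration, $d\ge\max\{\delta(x),\delta(y)\}$. Since $F\ge0$, the quantity $-N_F(f(x),f(y),\theta)$ is at most $\delta(x)+\delta(y)$. It is also at most $2\theta(1-\theta)d$. Taking the geometric mean, we get
\[
U_F(f(x),f(y))\ge-C\sqrt d\,\big(\sqrt{\delta(x)}+\sqrt{\delta(y)}\big).
\]
As $\int_\delta^\infty\sqrt\delta\,u^{-3/2}du=2$, these pairs contribute at least $-C$.

\emph{Pairs in $\Pi\times\Pi$.} Here $F(f(x))=F(f(y))=0$, so $U_F\ge0$ and we may discard any of these pairs. Fix a cell of generation $j$ with $h_j\ge r$, and let $a$ be the constant value of $\sum_{l<j}u_l$ on it. For $1\le i,i'\le m_j-1$, take $x\in\Pi$ in the $i$-th interval to the left of the descending ramp, and $y\in\Pi$ in the $i'$-th interval to its right. Then $h_j\le d\le(i+i'+1)h_j$.

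Because $\sum_{l>k}h_l\le h_k/3$ for every $k$, we have
\[
f(y)\in[a,a+h_j/3],\qquad f(x)\in[a+h_j,a+4h_j/3],\qquad\mathcal K\cap(a+h_j/3,a+h_j)=\emptyset .
\]
It follows that
\[
U_F(f(x),f(y))\ge\frac4{f(x)-f(y)}\int_{f(y)}^{f(x)}F\ge\frac3{h_j}\Big(\frac{h_j}3\Big)^2=\frac{h_j}3 .
\]
The cell therefore contributes at least $ch_j\sum_{i,i'}(i+i'+1)^{-2}\ge ch_j\log m_j$. There are at least $\pi/(2m_jh_j)$ cells of generation $j$. The sets of pairs selected for different cells, of the same or of different generations, are disjoint up to null sets. Summing over all cells proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:2}}

Since $f\ge0$, we have $E_n=D_n$. Lemmas \ref{lem:trunc} and \ref{lem:example} give, for $0<r\le1$ and $n\ge1/r$,
\begin{equation}\label{eq:lower}
E_n(F_r,f)\ge c\sum_{j:\,h_j\ge r}\frac{\log m_j}{m_j}-C .
\end{equation}
When $r=1/n$, the same bound holds for $E_n(F,f)$.

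(a) Let $q=\lfloor\sqrt{\log(1/r)}\rfloor$. Take $m_j=4q$ for $j\le q$ and $m_j=2^{j+2}$ for $j>q$. For small $r$ we have $h_q=2\pi(8q)^{-q}\ge e^{-q^2}\ge r$. The sum in \eqref{eq:lower} is then at least $\frac14\log q\ge c\log\log(1/r)$. By \eqref{eq:moll}, a small absolute multiple of $F_r$ has the required properties.

(b) We choose numbers $r_k\le1$, $k\ge1$, and the integers $m_j$ in consecutive blocks. The $k$-th block consists of $q_k=\lfloor\sqrt{\log(1/r_k)}\rfloor$ terms equal to $2^{k+1}q_k$, so $\sum_j1/m_j=1/2$. Given the earlier blocks, take $r_k$ so small that $q_k\ge2$ and $h_j\ge r_k$ throughout the $k$-th block, and such that $\omega_0(r_k)\log\log(1/r_k)\ge4^k$. By \eqref{eq:lower}, for $n\ge1/r_k$,
\[
E_n\big(\omega_0(r_k)F_{r_k},f\big)\ge c2^k-C\omega_0(1).
\]
Consider the Banach space of real functions $G\in C^1(\R)$ supported in $[-1,4]$, with the norm $\sup_{u>0}\omega(G';u)/\omega_0(u)$. The functions $\omega_0(r_k)F_{r_k}$ are bounded in this space, because concavity of $\omega_0$ gives
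\[
\omega(F_r';u)\le C\min\{1,u/r\}\le C\,\omega_0(u)/\omega_0(r).
\]
So the continuous linear functionals $E_n(\cdot,f)$ have unbounded norms. By the uniform boundedness principle, they are unbounded at some element of the unit ball.

(c) Take $m_j=\lceil C_\varepsilon\,j\log^{1+\varepsilon}(j+1)\rceil$, with $C_\varepsilon$ so large that $\sum_j1/m_j\le1/2$. Then $\log(1/h_j)=O(j\log j)$. For large $n$, it follows that $h_j\ge1/n$ whenever $j\le\sqrt{\log n}$. With $r=1/n$, the sum in \eqref{eq:lower} is at least
\[
c_\varepsilon\sum_{2\le j\le\sqrt{\log n}}\frac1{j\log^\varepsilon j}\ge c_\varepsilon(\log\log n)^{1-\varepsilon}.
\]
Since the bound \eqref{eq:lower} with $r=1/n$ also holds for $E_n(F,f)$, this completes the proof. \qed

\section{Conclusions and Future Works}

For periodic absolutely continuous symbols with derivative in $L\log L$, the worst-case error of the ergodic formula on Lipschitz test functions has order $\log\log n/n$. The rate $1/n$ holds for all such symbols when $F'$ has modulus of continuity $O(1/\log\log(1/r))$, and no weaker concave modulus is sufficient.

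Several questions remain. The constant in Theorem \ref{th:1} could be traced through the proof, but a value useful in applications would probably require a different argument. We have not treated block or multilevel Toeplitz matrices; the proof of Proposition \ref{prop:key} relies on the symbol being a scalar function of one variable. Indicator test functions, proposed in \cite{Barb}, are also outside Theorem \ref{th:1}. For them, statement (i) controls the error in the counting function of the singular values only after integration over the level.

\end{document}
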